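# Active Learning for Totally Misspecified Networks under Isoperimetric Test Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose training inputs and a model together when no candidate model is even approximately correct. The candidates are halfspaces and one-hidden-layer networks on $\mathbb R^d$. The target is an arbitrary bounded function, and the learned function must come within $\varepsilon$ of the best candidate, though it need not be a candidate itself. For Gaussian test inputs, active learning is known to achieve this in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$. We show that a fixed power of $d$ requires neither Gaussianity, independence nor convexity. It is enough that the test distribution satisfies a Poincaré inequality, has bounded one-dimensional densities, and can be sampled both directly and given a noisy copy of the input. If it is also sub-Gaussian and has a Gaussian noise component, with a sampler for the remainder, the cost falls to $\mathrm{poly}(d)\,(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ for fixed distributional constants. Under a lattice assumption, the dependence on these constants cannot be made polynomial. All training inputs are drawn in one batch and each follows the test distribution, so the whole gain comes from their dependence.

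## 1 Introduction and Problem Formulation

Let $f:\mathbb R^d\to[-1,1]$ be measurable. A learner chooses inputs $x_1,\dots,x_n$ and observes outputs $y_1,\dots,y_n$. Given the inputs, the outputs are independent, and $y_i$ has mean $f(x_i)$ and variance at most $\sigma^2$. Test inputs follow a distribution $P$ with mean $\mu$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$. The generalization error of a function $g$ is

$$G(g)=\int (g-f)^2\,dP .$$

Sugiyama [24] designed the input density for one fixed, approximately correct linear model. He closed with two problems: to obtain guarantees for totally misspecified models, and to choose the model together with the inputs. We address both for neural networks in high dimension, where the main obstacle is computation.

**Models.** Let $\mathcal H_k$ consist of all functions

$$x\mapsto c\big(\mathrm{sign}(w_1\cdot x-t_1),\dots,\mathrm{sign}(w_k\cdot x-t_k)\big),\qquad c:\{\pm1\}^k\to[-1,1].$$

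Let $B(g)$ be the infimum of those $B$ for which $g$ is an $L^2(P)$-limit of sums $\sum_j\alpha_jh_j$ with $h_j\in\mathcal H_k$ and $\sum_j|\alpha_j|\le B$. A monotone activation with values in $[-1,1]$ is an average of threshold functions. Hence, already for $k=1$, a one-hidden-layer network with such activations has $B(g)$ at most the $\ell_1$ norm of its output weights, whatever its width and hidden weights.

**Test distribution.** Throughout we assume a Poincaré inequality:

- **(P)** $\mathrm{Var}_P(u)\le K\,\mathbb E_P|\nabla u|^2$ for all smooth bounded $u$.

It implies [17] that for some $b=O(\sqrt K)$,

$$\mathbb E_P\exp(|e\cdot(x-\mu)|/b)\le2\quad\text{for all unit vectors }e.\tag{1}$$

Individual results also use some of the following conditions.

- **(D)** For every unit vector $e$, the projection $e\cdot x$ has a density bounded by $A$.
- **(S)** $\mathbb E_P\,e^{\theta\cdot(x-\mu)}\le e^{K|\theta|^2/2}$ for all $\theta$.
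- **(N)** $P$ is the law of $x'+sz$, where $z\sim N(0,I)$ is independent of $x'$, and $x'$ can be sampled. This implies (D) with $A=1/s$.

As in [24], $P$ is known. Here this means that the learner has the constants above and two randomized programs. The *sampler* draws $x\sim P$. The *denoiser*, for one value $0<\eta\le K$, takes $\tilde x$ and draws $x$ from its conditional law given $x+\sqrt\eta z=\tilde x$.

*Cost* counts labels, calls to these programs, and real arithmetic. The arithmetic includes standard special functions, random number generation and eigendecomposition. The letter $C$ and the constants in $O(\cdot)$ are absolute unless we say that parameters are fixed.

**Results.** Theorem 5 gives $G(\hat f)\le G(g)+\varepsilon(1+B(g))$ for all $g$ at once. For binary outputs it also gives classification error within $\varepsilon$ of the best halfspace. For $k=1$ and fixed constants, the cost is as follows.

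| Conditions | Cost |
|---|---|
| (P), (D) | $\mathrm{poly}(d)\exp(\exp(O(1/\varepsilon)))$ |
| (P), (D), (S) | $\mathrm{poly}(d)\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ |
| (P), (S), (N) | $\mathrm{poly}(d)\,(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ |

The degree in $d$ is absolute. The first main ingredient is a reduction from any distribution satisfying (P) to the Gaussian (Lemma 3). The second is a method for locating a heavy frequency in Gaussian space to within a dimension-free, square-root-logarithmic radius (Lemma 8).

## 2 Existing Methods

For one linear model, misspecification is handled by importance weighting [14, 24], and finite-sample guarantees for arbitrary targets are available [3, 5]. These methods take the basis functions as given. Fukumizu's method [10] treats multilayer perceptrons but assumes a correct model.

Passive learners can compete with all halfspaces by polynomial regression [13], at a cost of $d$ to a power that grows with $1/\varepsilon$. Statistical-query learners need $d^{\Omega(1/\varepsilon^2)}$ even for Gaussian inputs [8]. Polynomial regression also applies to general sub-Gaussian inputs if the competing classifier is evaluated at randomly perturbed points [2]; see [6] for lower bounds in that setting. Without assumptions on the input distribution, choosing the inputs does not help [9].

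The closest earlier result is the following.

**Proposition 1 ([7])** *If $P=N(0,I)$, an active learner can come within $\varepsilon$ of the classification error of the best halfspace, for arbitrary labels, in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$.*

That paper also treats multi-index models. It discards directions of low influence, and its analysis relies on the Gaussian structure. We know of no published counterpart under an isoperimetric assumption.

We borrow several tools.

- The Markov chain in Section 3 is the proximal sampler [18]. Its spectral gap under (P) is known [4].
- Adding an imaginary drift to a sampler goes back to Parisi [22].
- Lemma 6 adapts the tensor-train sweep [21] and its agnostic analysis for quantum states [1], using the paired queries of [16].
- Lemma 8 uses the guessing idea of the Goldreich–Levin algorithm [11].
- The outer loop is standard boosting [12, 25].

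Poincaré inequalities were used in [19] to process high moments implicitly, for the purpose of clustering.

## 3 Analysis of Residuals under Covariate Shift

Let $r:\mathbb R^d\to[-1,1]$ be a scaled residual, and put

$$F_r(\omega)=\mathbb E_P[r(x)e^{i\omega\cdot x}].$$

We first check that if some candidate can improve the fit, then $F_r$ is large somewhere.

**Lemma 2** *Assume only (1) and (D), and let $0<\varepsilon\le1/4$. There are $R=Ck^2A/\varepsilon$ and $\gamma$ with $\log(1/\gamma)=O(k\log(2+kAb/\varepsilon))$ such that the following holds. If $|\langle r,h\rangle|>\varepsilon$ for some $h\in\mathcal H_k$, then $|F_r(\omega)|\ge\gamma$ for some $|\omega|\le R$.*

*Proof.* Put $\zeta=\varepsilon/(Ck)$, $\Lambda=b\log(2/\zeta)$ and $N=\lceil A\Lambda/\zeta\rceil$. For a unit vector $e$, the projection $S=e\cdot(x-\mu)$ satisfies $\Pr(|S|>\Lambda)\le\zeta$. Conditions (1) and (D) also give $Ab\ge1/C$.

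Consider $\mathrm{sign}(S-t)$. If $|t|>\Lambda$, a constant approximates it to within $2\zeta$ in $L^1(P)$.

Otherwise, take the Jackson kernel. This is a trigonometric probability density on $[-\pi,\pi]$ of degree at most $N$ and second moment at most $C/N^2$. Convolve it with $\mathrm{sign}(\sin\theta)$ and evaluate at $\theta=\pi(S-t)/(4\Lambda)$. The result lies in $[-1,1]$. When $|S|\le\Lambda$ we have $|\theta|\le\pi/2$, so by Chebyshev's inequality the error is at most $\min\{2,C/(N\theta)^2\}$. By (D), the $L^1$ error is $O(\zeta+A\Lambda/N)=O(\zeta)$. The frequencies used have length $O(A/\zeta)$.

Substitute these approximations into the multilinear extension of $c$, which is 1-Lipschitz in each argument. For a suitable constant in $\zeta$, the result is within $\varepsilon/2$ of $h$ in $L^1(P)$. It is a trigonometric polynomial in $k$ angles and is bounded by one. So it has at most $(2N+1)^k$ coefficients, each of modulus at most one, and its frequencies have length $O(kA/\zeta)$. Take $\gamma=\varepsilon/(2(2N+1)^k)$. ∎

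For real $\theta$, the quantity $\mathbb E_P[re^{\theta\cdot x}]$ is proportional to the mean residual after a covariate shift, namely the exponential tilt of $P$. One design can represent all these shifts at once.

Draw $x_0\sim P$. For $l=1,\dots,T$, put

$$\tilde x_l=x_{l-1}+\sqrt\eta\,z_l,\qquad z_l\sim N(0,I),$$

and let $x_l$ be the output of the denoiser on $\tilde x_l$. Every $x_l$ has law $P$. Define

$$\tau=T\eta,\qquad \xi=T^{-1/2}\sum_{l=1}^Tz_l\sim N(0,I),\qquad \bar r(\xi)=\mathbb E[r(x_T)\mid\xi].$$

Shifting each $z_l$ by $\sqrt\eta\,\theta$ makes the tilted distribution stationary. The importance weight of this shift depends only on the Gaussian vector $\xi$. The next lemma uses this weight with imaginary $\theta$. Put $a=1/(2\sqrt K)$.

**Lemma 3** *Under (P), every $|\omega|\le a$ satisfies*

$$\Big|F_r(\omega)-F_1(\omega)\,e^{\tau|\omega|^2/2}\,\mathbb E\big[\bar r(\xi)e^{i\sqrt\tau\,\omega\cdot\xi}\big]\Big|\le e^{-\tau/(8K)} .$$

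*Proof.* For bounded $v$, let $u(x)=\mathbb E\,v(x+\sqrt\eta z)$. Then $\nabla u(x)=\eta^{-1/2}\mathbb E[z\,v(x+\sqrt\eta z)]$. By Bessel's inequality, $\eta|\nabla u(x_0)|^2\le\mathrm{Var}(v(\tilde x_1)\mid x_0)$. Hence (P) gives

$$\mathrm{Var}\,u(x_0)\le\frac K\eta\big(\mathrm{Var}\,v(\tilde x_1)-\mathrm{Var}\,u(x_0)\big).$$

So conditioning a function of $\tilde x_1$ on $x_0$ multiplies its variance by at most $K/(K+\eta)$. This extends by density to all complex square-integrable functions. By adjointness, the same bound holds for conditioning a function of $x_0$ on $\tilde x_1$. Note also that $(x_1,\tilde x_1)$ has the same law as $(x_0,\tilde x_1)$.

Define the weighted transition operator

$$Qv(x)=e^{\eta|\omega|^2/2}\,\mathbb E\big[e^{i\sqrt\eta\,\omega\cdot z_1}v(x_1)\mid x_0=x\big].$$

It preserves the Fourier coefficient at $\omega$, because

$$F_{Qv}(\omega)=e^{\eta|\omega|^2/2}\,\mathbb E[e^{i\omega\cdot\tilde x_1}v(x_1)]=e^{\eta|\omega|^2/2}\,\mathbb E[e^{i\omega\cdot\tilde x_1}v(x_0)]=F_v(\omega).$$

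It also contracts variance. Since $Q1=1$, we may assume that $v$ is centered. In the definition of $Q$ we may replace $v(x_1)$ by $\mathbb E[v(x_1)\mid\tilde x_1]$. Using $\eta\le K$ and $|\omega|^2\le1/(4K)$, we obtain

$$\mathrm{Var}(Qv)\le e^{\eta|\omega|^2}\frac K{K+\eta}\mathrm{Var}(v)\le e^{-\eta/(4K)}\mathrm{Var}(v).$$

Therefore

$$|F_r(\omega)-F_1(\omega)\mathbb E_PQ^Tr|=\big|\mathbb E_P[e^{i\omega\cdot x}(Q^Tr-\mathbb E_PQ^Tr)]\big|\le e^{-\tau/(8K)}.$$

By the Markov property, $\mathbb E_PQ^Tr=e^{\tau|\omega|^2/2}\mathbb E[r(x_T)e^{i\sqrt\tau\omega\cdot\xi}]$. ∎

Lemma 3 covers only low frequencies. Analyticity shows that a higher frequency leaves a trace among them.

**Lemma 4** *Suppose $|F_r(\omega)|\ge\gamma$ for some $|\omega|\le R$, where $R\ge a$. Let $\gamma'=\max_{|\omega'|\le a}|F_r(\omega')|$. Under (1),*

$$\log(1/\gamma')\le Ce^{2bR}\log(2+\sqrt K/b)\log(2/\gamma).\tag{2}$$

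*Under (S),*

$$\log(1/\gamma')\le\big(4KR^2+\log(1/\gamma)\big)\log(4eR\sqrt K).\tag{3}$$

*Proof.* We may assume $|\omega|>a$. Put $u=\omega/|\omega|$ and $F(\lambda)=\mathbb E_P[re^{i\lambda u\cdot(x-\mu)}]$. For real $\lambda$ we have $|F(\lambda)|=|F_r(\lambda u)|$.

Under (S), $F$ is entire and $|F(\lambda)|\le e^{K(\mathrm{Im}\lambda)^2/2}$. Consider $F(a(w+1/w)/2)$ on the annulus $1\le|w|\le\rho$, where $\rho=2eR/a$. Its modulus is at most $\gamma'$ on the inner circle and at most $e^{4KR^2}$ on the outer circle. It is at least $\gamma$ at a point with $|w|\le\rho/e$. Hadamard's three-circle theorem gives $\gamma\le(\gamma')^{1/\log\rho}e^{4KR^2}$, which is (3).

Under (1), $F/2$ is analytic and bounded by one on the strip $|\mathrm{Im}\lambda|<1/b$. The map $z=\tanh(\pi b\lambda/4)$ turns it into a function $\Phi$ on the unit disc. With $a'=\min\{\tanh(\pi ba/4),1/4\}$, we have $|\Phi|\le\gamma'$ on $[-a',a']$.

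Apply the three-circle theorem to $\Phi(a'(w+1/w)/2)$ with radii $1$, $1/a'$ and $1.5/a'$. The image of the middle circle encloses the disc $|z|\le1/e$. On that disc, therefore,

$$|\Phi|\le(\gamma')^{\theta},\qquad \theta=\frac{\log1.5}{\log(1.5/a')}.$$

A second application, between radii $1/e$ and $1$, gives $|\Phi(z)|\le(\gamma')^{\theta(1-|z|)}$. The image of $\lambda=|\omega|$ has $1-|z|\ge e^{-\pi bR/2}$, and (2) follows. ∎

## 4 New Active Learning Method

Put $\kappa=1+KA^2$ and $\ell=k\log(\kappa k/\varepsilon)$. In cases (c) and (d) below, take $A=1/s$.

**Theorem 5** *Assume (P) and access to the sampler and the denoiser. Let $0<\varepsilon,\delta\le1/4$, and consider any of the following cases.*

- *(a) (D) holds, and $E=\exp(Ck^2Ab/\varepsilon)\log(2+\sqrt K/b)$.*
- *(b) (D) and (S) hold, and $E=\kappa k^4\varepsilon^{-2}\log(\kappa k/\varepsilon)$.*
- *(c) (S) and (N) hold, and $E=\kappa\ell\log(2\kappa\ell)$.*
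- *(d) (S) holds, $s>0$ is given, each $h\in\mathcal H_k$ is replaced by $h_s(x)=\mathbb E\,h(x+sz)$, and $E$ is as in (c).*

*Then there is a learner of cost $\mathrm{poly}(d,K/\eta,1+\sigma^2,\log(1/\delta))\,e^{O(E)}$ that, with probability at least $1-\delta$, returns $\hat f$ satisfying*

$$G(\hat f)\le\inf_g\big\{G(g)+\varepsilon(1+B(g))\big\}.\tag{4}$$

*If the outputs lie in $\{\pm1\}$, then on the same event every binary $h\in\mathcal H_k$ satisfies*

$$\Pr(\mathrm{sign}\hat f(x)\ne y)\le\Pr(h(x)\neq y)+\varepsilon,\tag{5}$$

*with $h(x+sz)$ in place of $h(x)$ in case (d).*

*The function $\hat f$ can be evaluated within the same cost, using the denoiser but no labels. All training inputs are drawn before any output is seen, and each has law $P$.*

Below, *access* to a function means that queries return conditionally independent unbiased estimates of its values, with second moment at most $V=1+\sigma^2$.

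### 4.1 Constructing a Basis Function

We start with the Gaussian problem to which Lemma 3 reduces.

**Lemma 6** *Given access to $v:\mathbb R^d\to[-1,1]$ and numbers $\beta\in(0,1]$ and $\Omega\ge1$, one can compute $\Psi:\mathbb R^d\to[-1,1]$ at cost $\mathrm{poly}(d,V,\Omega,1/\beta)$ with the following property. Let $\xi\sim N(0,I)$. If $|\mathbb E[v(\xi)e^{i\nu\cdot\xi}]|\ge\beta$ for some $|\nu|\le\Omega$, then $|\mathbb E[v\Psi]|\ge\beta^2/16$ with probability at least $1/2$.*

*Proof.* Put $m=\lceil4\Omega^2/\beta^2\rceil$ and $\vartheta=\beta^2/(48d^2)$. Let $H$ be the space of univariate polynomials of degree less than $m$, with its orthonormal Hermite basis. Starting from $S_0=\mathbb R$, we construct spaces $S_j\subseteq S_{j-1}\otimes H$ of functions of the first $j$ coordinates.

Let $(e_p)$ be the product orthonormal basis of $S_{j-1}\otimes H$. Define

$$\Gamma_{pp'}=\mathbb E\big[\mathbb E(ve_p\mid\xi_{>j})\,\mathbb E(ve_{p'}\mid\xi_{>j})\big].$$

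This matrix is positive semidefinite, and its trace is at most one by Bessel's inequality.

Query two Gaussian points $\xi,\xi'$ that share the coordinates after $j$ and are otherwise independent. Call the answers $Y,Y'$. Then $YY'e_p(\xi)e_{p'}(\xi')$ has mean $\Gamma_{pp'}$ and second moment at most $V^2$. Average over $\lceil2dm^2V^2/\vartheta^4\rceil$ fresh pairs and symmetrize. If $\dim S_{j-1}\le1/\vartheta$, Markov's inequality shows that the estimate $\hat\Gamma$ satisfies $\|\hat\Gamma-\Gamma\|\le\vartheta$ except with probability $1/(2d)$.

Let $S_j$ be spanned by the eigenvectors of $\hat\Gamma$ with eigenvalue at least $2\vartheta$. If its dimension exceeds $1/\vartheta$, stop and return zero.

Suppose all $d$ estimates succeed. As quadratic forms, $\Gamma\succeq\vartheta I$ on $S_j$, so $\dim S_j\le1/\vartheta$. Also $\Gamma\preceq3\vartheta I$ on the orthogonal complement of $S_j$ in $S_{j-1}\otimes H$.

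Let $\chi=\prod_j\chi_j$, where $\chi_j$ is the projection of $e^{i\nu_j\xi_j}$ onto the complex span of $H$. The squared Hermite mass of $e^{i\nu\cdot\xi}$ is distributed over degrees as a Poisson law of mean $|\nu|^2$. Hence $\|\chi-e^{i\nu\cdot\xi}\|^2\le\Omega^2/m$, and $|\mathbb E[v\chi]|\ge\beta/2$.

Let $\Pi_j$ be the orthogonal projection onto $S_j$, and put $\chi^{(j)}=(\Pi_j\chi_{\le j})\chi_{>j}$. Then $\chi^{(j-1)}-\chi^{(j)}=u\chi_{>j}$, where $\|u\|\le1$ and $u$ lies in the complex span of the complement above. By Cauchy–Schwarz, this difference has correlation at most $\sqrt{3\vartheta}$ with $v$. Thus

$$|\mathbb E[v\chi^{(d)}]|\ge\beta/2-d\sqrt{3\vartheta}=\beta/4.$$

At the last step $\Gamma$ has rank at most one. So $S_d$ is spanned by a single unit function $\Psi_0$, and $|\mathbb E[v\Psi_0]|\ge\beta/4$. This function is evaluated by $d$ matrix multiplications.

Clipping $\Psi_0$ at $\pm2/\beta$ changes it by at most $\beta/8$ in $L^1$, since $(|t|-M)_+\le t^2/(4M)$. Return $\beta/2$ times the clipped function, or zero if $\dim S_d\ne1$. ∎

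**Lemma 7** *Assume (P). Given access to $r$ and a number $\gamma\in(0,1]$, one can compute a random $\psi:\mathbb R^d\to[-1,1]$ at cost $\mathrm{poly}(d,V,K/\eta,1/\gamma)$ with the following property. If $|F_r(\omega)|\ge\gamma$ for some $|\omega|\le a$, then $\mathbb E|\langle r,\psi\rangle|\ge\gamma^4/800$.*

*Proof.* Take $T=\lceil8(K/\eta)\log(2/\gamma)\rceil$. By Lemma 3, $\bar r$ has Gaussian correlation at least

$$(\gamma/2)e^{-\tau/(8K)}\ge\gamma^2/5=:\beta$$

with the wave of frequency $\nu=\sqrt\tau\omega$. Moreover $|\nu|^2\le2\log(2/\gamma)+1$.

We have access to $\bar r$. Given $\xi$, draw $z_1,\dots,z_T$ from their conditional Gaussian law, run the chain from a fresh $x_0$, and query $r$ at $x_T$. Apply Lemma 6 to obtain $\Psi$.

It remains to turn $\Psi$ into a function of $x$. The path $(x_0,\tilde x_1,x_1,\dots,\tilde x_T,x_T)$ is reversible. Starting from $x_T=x$, generate it backwards by adding noise and denoising, using a random seed $\zeta$. Put

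$$\xi(x,\zeta)=\tau^{-1/2}\sum_l(\tilde x_l-x_{l-1}).$$

For $x\sim P$, the pair $(x,\xi(x,\zeta))$ has the law of $(x_T,\xi)$. Draw $\zeta$ once and return $\psi(x)=\Psi(\xi(x,\zeta))$. Then $\mathbb E_\zeta\langle r,\psi\rangle=\mathbb E[\bar r\Psi]$, and so $\mathbb E|\langle r,\psi\rangle|\ge\beta^2/32$. ∎

### 4.2 Locating a High Frequency

The loss in (3) is exponential in $R^2$. Under (N), we can first move the origin of frequency space close to $\omega$.

**Lemma 8** *Let $\Omega\ge1$, $\gamma\in(0,1]$ and $L=\log(2\Omega/\gamma)$. Given access to $v:\mathbb R^d\to[-1,1]$, one can compute a random vector $\hat\nu$ at cost $\mathrm{poly}(d,V,e^L)$ with the following property. For each $|\nu|\le\Omega$ with $|\mathbb E[v(\xi)e^{i\nu\cdot\xi}]|\ge\gamma$, where $\xi\sim N(0,I)$,*

$$\Pr\big(|\hat\nu-\nu|\le C\sqrt L\big)\ge e^{-CL}.$$

*Proof.* Function norms in this proof are Gaussian $L^2$ norms. Put $q=\lceil C_1L\rceil$ and $\beta=e^{-q/200}$. For a large absolute constant $C_1$,

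$$\beta\le1/10,\qquad\gamma\ge\beta^{1/2},\qquad\Omega+\sqrt q\le\beta^{-1/2}.$$

*Step 1: a random filter.* Draw independent vectors $a_1,\dots,a_q\sim N(0,I)$ and uniform angles $\theta_1,\dots,\theta_q$. For $t\in\{\pm1\}^q$, put $w_t=q^{-1/2}\sum_jt_ja_j$. Define

$$\varphi(x)=2^{-q}\sum_te^{it\cdot\theta}\,v\Big(\frac{x+w_t}{\sqrt2}\Big).$$

The errors $e_j=\theta_j-\nu\cdot a_j/\sqrt{2q}$, reduced to $[-\pi,\pi)$, are independent, uniform, and independent of the $a_j$. With probability $(20\pi)^{-q}$, they all have modulus at most $1/20$. Fix such an error vector $e$.

With $v_\nu(x)=v(x)e^{i\nu\cdot x}$, we have

$$U(x):=e^{i\nu\cdot x/\sqrt2}\varphi(x)=2^{-q}\sum_te^{it\cdot e}\,v_\nu\Big(\frac{x+w_t}{\sqrt2}\Big).$$

Hence $|\mathbb E_a\mathbb E_xU|\ge\gamma\prod_j\cos e_j\ge\gamma e^{-q/400}\ge\beta$. Since $|U|\le1$, we have $|\mathbb E_xU|\ge\beta/2$ with probability at least $\beta/2$.

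*Step 2: $U$ is close to a polynomial.* Let $U_0$ be the part of $U$ of Hermite degree at most $q$. Let $c_n$ be the squared norm of the degree-$n$ part of $v_\nu$, so that $\sum_nc_n\le1$.

The vectors $w_t$ and $w_{t'}$ have correlation $\varrho=t\cdot t'/q$. Let $x,x'$ be standard Gaussian vectors with correlation $\lambda$, independent of these. Then

$$\mathbb E\Big[v_\nu\Big(\frac{x+w_t}{\sqrt2}\Big)\overline{v_\nu\Big(\frac{x'+w_{t'}}{\sqrt2}\Big)}\Big]=\sum_nc_n\Big(\frac{\lambda+\varrho}2\Big)^n.$$

The coefficient of $\lambda^j$ is the expected inner product of the degree-$j$ parts in $x$. The coefficients with $j>q$ have total modulus at most $((1+|\varrho|)/2)^q$. Averaging over $t,t'$ and using Hoeffding's inequality gives

$$\mathbb E_a\|U-U_0\|^2\le(3/4)^q+2e^{-q/8}\le3\beta^{25}.$$

Combine this with Step 1 by Markov's inequality. With probability at least $\beta/4$,

$$n_0:=\|U_0\|^2\ge\beta^2/4\qquad\text{and}\qquad\|U-U_0\|\le4\beta^{12}.\tag{6}$$

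*Step 3: the mean frequency of $\varphi$.* Put $\rho=1-2\beta^2$, and let $O_\rho$ multiply Hermite degree $n$ by $\rho^n$. Since $n\rho^{2(n-1)}\le(1-\rho^2)^{-1}$, the operator $O_\rho\nabla$ extends to $L^2$ with norm at most $1/\beta$. Define

$$m(\varphi)=\mathrm{Im}\,\mathbb E[(O_\rho\nabla\varphi)\,\overline\varphi].$$

Let $\varphi_0=e^{-i\nu\cdot x/\sqrt2}U_0$. We have $\|\nabla U_0\|^2\le qn_0$, and hence $\|\nabla\varphi_0\|^2\le n_0/\beta$. Direct differentiation gives

$$\big|\mathrm{Im}\,\mathbb E[\nabla\varphi_0\,\overline{\varphi_0}]+n_0\nu/\sqrt2\big|\le\sqrt q\,n_0.$$

The operator $O_\rho$ is self-adjoint, and $\|O_\rho\varphi_0-\varphi_0\|\le\sqrt{1-\rho}\,\|\nabla\varphi_0\|$. Therefore

$$|m(\varphi_0)/n_0+\nu/\sqrt2|\le\sqrt q+2.\tag{7}$$

By (6), $|m(\varphi)-m(\varphi_0)|\le8\beta^{11}$ and $0\le\|\varphi\|^2-n_0\le16\beta^{24}$.

*Step 4: estimation.* Let $x^\pm=\sqrt{1-\beta^2}\,z\pm\beta z'$, where $z,z'$ are independent standard Gaussian vectors. Gaussian integration by parts gives

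$$\mathbb E\big[z'\varphi(x^+)\overline{\varphi(x^-)}\big]=2i\beta\,m(\varphi).$$

This holds for smooth bounded functions, and then for all bounded ones by approximation.

One query with a uniformly random $t$ gives an unbiased estimate of $\varphi(x)$. So $\mathrm{poly}(d,V,1/\beta)$ pairs of queries estimate both $m(\varphi)$ and $\|\varphi\|^2$ to within $\beta^5$, with probability at least $1/2$. Call the estimates $\hat m$ and $\hat n$, and return $\hat\nu=-\sqrt2\,\hat m/\hat n$ (zero if $\hat n=0$).

On the events above, $\hat n\ge\beta^2/8$ and $|m(\varphi_0)/n_0|\le3\beta^{-1/2}$. It follows that

$$|\hat m/\hat n-m(\varphi_0)/n_0|\le64\beta^{5/2}\le1.$$

By (7), $|\hat\nu-\nu|\le\sqrt2(\sqrt q+3)$. The success probability is at least $(20\pi)^{-q}\beta/8$. ∎

### 4.3 Proof of Theorem 5

For a current estimate $\hat f$ with values in $[-1,1]$, let $r=(f-\hat f)/2$. The outputs give access to $r$.

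We first construct a *trial*. It returns a function $\psi$ with $|\psi|\le1$ such that, for a known $p=e^{-O(E)}\le\varepsilon/4$,

$$\sup_{h\in\mathcal H_k}|\langle r,h\rangle|>\varepsilon/4\quad\Longrightarrow\quad\mathbb E|\langle r,\psi\rangle|\ge p.\tag{8}$$

*Cases (a) and (b).* Lemma 2 gives a frequency of length at most $R=O(k^2A/\varepsilon)$. If $R\le a$, apply Lemma 7 directly. Otherwise (2) or (3), respectively, gives a correlation of $e^{-O(E)}$ at a frequency of length at most $a$, and Lemma 7 applies.

*Case (c).* Lemma 2 gives $\omega$ with $s|\omega|=O(k^2/\varepsilon)$ and $|F_r(\omega)|\ge\gamma=e^{-O(\ell)}$. Draw $x'$ as in (N), and put $v(z)=r(x'+sz)$. With probability at least $\gamma/2$, we have $|\mathbb E_z[v(z)e^{is\omega\cdot z}]|\ge\gamma/2$.

Apply Lemma 8 to $v$ and put $\hat\omega=\hat\nu/s$. With overall probability at least $e^{-O(\ell)}$, we have $|\omega-\hat\omega|\le C\sqrt\ell/s$.

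Choose $c(x)$ at random from $\cos(\hat\omega\cdot x)$ and $\sin(\hat\omega\cdot x)$. For at least one choice, $|F_{rc}(\omega-\hat\omega)|\ge\gamma/2$. Now apply (3) to $rc$ with $KR^2=O(\kappa\ell)$. It gives a correlation of $e^{-O(E)}$ at a frequency of length at most $a$. Apply Lemma 7 to $rc$ and multiply its output by $c$.

*Case (d).* Let $P_s$ be the law of $x+sz$, and let $r_s$ be the conditional mean of $r(x)$ given $x+sz$. Then $\langle r,h_s\rangle=\mathbb E_{P_s}[r_sh]$. The Fourier coefficient of $r_s$ under $P_s$ is $F_r(\omega)e^{-s^2|\omega|^2/2}$.

Lemma 2, applied to $P_s$, shows that this coefficient has modulus at least $e^{-O(\ell)}$ for some $\omega$. Since $|F_r|\le1$, this forces $|\omega|\le C\sqrt\ell/s$. Apply (3) and Lemma 7.

*The learner.* Start from $\hat f=0$ and repeat the following steps with fresh data.

1. Run $O(p^{-1}\log(1/(p\delta)))$ trials. Add $\hat f$ and $\mathrm{sign}\hat f$ to the list of resulting functions.
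2. Estimate $\langle r,\psi\rangle$ to within $p/8$ for each listed $\psi$, using independent inputs from $P$ and medians of means.
3. If some estimate has modulus at least $3p/8$, add $(p/2)\psi$ to $\hat f$ with the estimated sign, and clip to $[-1,1]$. Otherwise stop.

Under the premise of (8), a trial achieves $|\langle r,\psi\rangle|\ge p/2$ with probability at least $p/2$. So with probability at least $1-\delta$, two things hold throughout the first $\lceil4/p^2\rceil+1$ rounds. All estimates are accurate, and the list contains such a function whenever the premise holds.

On this event, each update uses a function with true correlation at least $p/4$. It therefore lowers $G$ by at least $p^2/2-p^2/4=p^2/4$, and clipping does not raise $G$. Since $G(0)\le1$, the learner stops within these rounds, and we cap the number of rounds accordingly. At termination,

$$|\langle f-\hat f,u\rangle|\le\varepsilon/2\qquad\text{for all }u\in\mathcal H_k\cup\{\hat f,\mathrm{sign}\hat f\}.$$

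Inequality (4) now follows from $G(g)\ge G(\hat f)+2\langle f-\hat f,\hat f-g\rangle$.

For (5), the classification error of $h$ is $(1-\langle f,h\rangle)/2$, with $h_s$ in place of $h$ in case (d). We have

$$\langle f,h\rangle\le\langle\hat f,h\rangle+\frac\varepsilon2\le\langle\hat f,\mathrm{sign}\hat f\rangle+\frac\varepsilon2\le\langle f,\mathrm{sign}\hat f\rangle+\varepsilon .$$

The cost is polynomial in $1/p$ and in the cost of a trial. The function $\hat f$ is evaluated by replaying the updates.

Finally, the queries in Lemmas 6 and 8 are marginally standard Gaussian, and their locations do not depend on any output. They become training inputs through the chain or through $z\mapsto x'+sz$. In both cases the resulting input has law $P$. Hence a block of inputs for every possible call can be drawn in advance. ∎

## 5 Examples and a Limitation

**Log-concave distributions:** An isotropic log-concave distribution satisfies (1) and (D) with absolute constants [20]. It satisfies (P) with $K=O(\log d)$ for $d\ge2$ [15]. The factor $e^{O(E)}$ in case (a) is then at most $(C\log d)^M$, for an integer $M$ depending only on $k$ and $\varepsilon$. Since $(\log d)^M\le M!\,d$, we obtain the following.

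**Corollary 9** *Let $P$ be any isotropic log-concave distribution, with a sampler and a denoiser at some $\eta\le1$. Then (4) and (5) can be achieved at cost $M'(k,\varepsilon)\,\mathrm{poly}(d,1/\eta,1+\sigma^2,\log(1/\delta))$. The function $M'$ and the polynomial do not depend on $P$.*

Here denoising is itself a log-concave sampling problem.

**Log-Sobolev distributions:** A logarithmic Sobolev inequality implies both (P) and (S) [17]. Examples include strongly log-concave distributions, their bounded perturbations, and Lipschitz images of Gaussians. Given the two programs, case (d) applies to all of them, and case (b) applies when (D) holds. Case (c) applies to their convolutions with a Gaussian, given the corresponding programs.

**Dependence on the constants:** The cost in case (c) is exponential in $\kappa$. The following adaptation of Feldman's argument [9] indicates that a superpolynomial dependence is unavoidable.

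**Proposition 10** *Suppose that, for $k=1$, guarantee (5) could be achieved in case (c) at cost $\mathrm{poly}(d,K/\eta,\kappa,1/\varepsilon,1/\delta)$. Let $0<\lambda\le1$. Then, for every distribution of binary-labelled examples $(u,y)$ in the unit ball, a passive learner could achieve expected error at most*

$$\inf_{|w|=1}\Pr(y\,w\cdot u<\lambda)+8\varepsilon$$

*in time $\mathrm{poly}(d,1/\lambda,1/\varepsilon)$.*

*Proof.* Take $N$ independent examples $(u_i,y_i)$. Put $m=\lceil\log_2N\rceil$, fix distinct tags $c_i\in\{\pm m^{-1/2}\}^m$, and let $v_i=(u_i,c_i)$. Let $P$ be the law of $\rho v_I+sz$, where $I$ is a uniform index, $\rho$ is uniform on $[0,1]$, and $s=\varepsilon^2\lambda/m$.

For smooth $g$,

$$(g(\rho v_i)-g(0))^2\le2\int_0^1|\nabla g(tv_i)|^2dt .$$

So $\rho v_I$ satisfies (P) with constant 2. It satisfies (S) with the same constant by Hoeffding's lemma. Both constants add under convolution, so $K=3$ is valid for $P$. The denoiser for $\eta=1$ is efficient and needs no labels: it draws $(I,\rho)$ from a mixture of $N$ truncated normal laws and then draws a Gaussian vector.

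Let $f(x)=y_i$ if the last $m$ signs of $x$ match $c_i$, and let $f(x)=1$ if they match no tag. Suppose $\rho\ge\varepsilon$. By Chebyshev's inequality, the noise corrupts the tag with probability at most $\varepsilon^2$. It overturns a margin of $\lambda$ with probability at most $\varepsilon^2$.

Hence the error of each $w$ against $f$ is at most its empirical margin error plus $3\varepsilon$. Run the assumed learner with $\delta=\varepsilon$, which adds $2\varepsilon$ in expectation. Predict $y_I$ by applying its classifier to a fresh point $\rho v_I+sz$, which adds at most $2\varepsilon$ more.

Now place the test example at the uniform index $I$. If the learner makes $n$ queries, it needs this unknown label with probability at most $n/N$. Since $n$ depends only polylogarithmically on $N$, some polynomial $N$ makes this probability at most $\varepsilon$. ∎

Repetition and validation turn the expectation bound into a high-probability bound. By [23], such a passive learner would give a polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem in $n$-dimensional lattices.

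## 6 Conclusions

For a test distribution with a Poincaré inequality and bounded one-dimensional densities, accessed through a sampler and a denoiser, inputs and basis functions can be chosen together at a cost whose degree in $d$ does not depend on the accuracy. No candidate model has to be close to the target. Importance weighting remains the central tool, but it acts on the noise that drives the sampler. The weight is then a function of one Gaussian vector, whatever the test distribution is.

The guarantee is additive, it requires a bounded target, and the learner must be able to synthesize inputs. The learned function is generally not a one-hidden-layer network. We have not optimized the polynomials or run experiments.

Two questions remain open here. One is whether the factor $\log\log(1/\varepsilon)$ in the exponent can be removed. The other is whether a cost polynomial in both $d$ and $1/\varepsilon$ is possible for every log-concave test distribution.
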